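\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Oracle estimation of a network from three noisy realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that cannot be observed directly can often be measured several times, each time with false positive and false negative edges. The natural benchmark for recovering it is an oracle that knows the distribution of both the network and the noise. We show that three realizations suffice to match this oracle, without a block model and without independence of errors across edges. A single polynomial-time estimator asymptotically attains the oracle risk for every exchangeable network and every exchangeable noise mechanism, provided the realizations are independent given the truth and three of them are conditionally better than a coin flip. Two realizations do not suffice. For sparse networks whose edge and error probabilities are arbitrary multiples of kernels bounded above and below, the ratio to the oracle risk tends to one as soon as the oracle makes a diverging number of errors per node. For block models with $n$ nodes, $3\le K\le\sqrt n$ communities, a fixed number of realizations and oracle risk at most $R$, the minimax excess risk is of order $\sqrt{Rn\log K}+n\log K$. The upper bounds rest on a closed formula for the posterior probability of an edge, which remains stable where the model parameters cannot be estimated.
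\end{abstract}

\tableofcontents

\section{Introduction}

Many networks analyzed in practice are the output of an imperfect measurement process. Brain networks are built from imaging data on a group of subjects, and gene networks from a few replicated experiments. The analyst then holds $N$ noisy realizations $A^{(1)},\dots,A^{(N)}$ of an unknown $n\times n$ adjacency matrix $A$, and would like to recover $A$. The majority vote is generally not the best way to do so. The best decision about a pair of nodes depends on how likely that pair is to be connected, and on how reliable each realization is at that pair. Neither is known.

Le, Levin and Levina \cite{LLL} proposed learning these quantities from the structure of the network. In their model $A$ follows a stochastic block model, errors are independent across edges, and the matrices $P$ and $Q$ of false positive and false negative probabilities are constant on the same blocks. They found in simulations that an EM algorithm comes close to an oracle that knows all parameters. Their convergence theorem requires $N$ to be large. If degrees are bounded, it requires $N$ to grow at least linearly in $n$. They left degree-corrected models and low-rank noise for future work, and did not expect that independence of the noise could be relaxed. Yet dependent errors are easy to come by. If one brain region is poorly imaged in one subject, all edges at that node are unreliable together.

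In this paper we ask when the oracle can be matched. We measure an estimate $\hat A$ by its expected number of errors,
\[
R(\hat A)=\E\sum_{i<j}\one\{\hat A_{ij}\ne A_{ij}\},
\]
and write $R^*$ for the risk of the oracle. Our main result, Theorem~\ref{thm:main}, is that for any $N\ge3$ one polynomial-time estimator has risk $R^*+o(n^2)$ for \emph{every} exchangeable network and noise mechanism satisfying two conditions. The realizations must be independent given the truth, and three of them must be conditionally better than a coin flip. Errors within a realization may depend on each other and on the whole of $A$. No smoothness, rank or community structure is assumed. The oracle may even be told every entry of $A$ except the one it is estimating. Examples show that the result fails for $N=2$, and fails for every $N$ if the realizations are only marginally better than a coin flip.

Two further results give finite-sample bounds at every level of sparsity. Theorem~\ref{thm:sparse} covers approximately low-rank edge and error probabilities, each with its own scale, and gives $R(\hat A)/R^*\to1$ whenever $R^*/n\to\infty$. Theorem~\ref{thm:block} finds the minimax excess risk for block models. Its upper bound has no condition on community sizes, on separation between communities, or on how small the edge and error probabilities may be.

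The main obstacle is that the parameters cannot be estimated in this generality. Where edges are very rare, the false negative probability has almost no effect on the data, and where there are none it is not identifiable. We therefore do not rely on estimating them. Theorem~\ref{thm:stable} expresses the posterior probability of an edge directly through eight probabilities of observable events. This expression is Lipschitz, with a constant that does not depend on $N$ or on any sparsity level. Recovering $A$ is thereby reduced to estimating the edge probabilities of fully observed graphs. Dependence is handled by showing that, under exchangeability, independence of whole realizations implies conditional independence at each pair of nodes.

Several other papers study repeated network measurements. Chang, Kolaczyk and Yao \cite{CKY} estimate subgraph densities from three realizations when the two error rates are constant over all pairs. They also allow weak dependence, and \cite{MK} extends this approach to dynamic networks. Likelihood and Bayesian reconstruction methods are developed in \cite{Newman,Peixoto}. For weighted networks, \cite{LLoL} estimates a low-rank mean under independent heterogeneous errors, and \cite{ZK} proposes a Wiener filter for correlated noise. Empirical Bayes methods for exchangeable arrays with a specified observation model appear in \cite{WWB}, and \cite{DO} estimates the joint distribution of the layers of a multiplex network. To our knowledge, no earlier work attains the oracle risk for $A$ under unknown noise that is nonparametric or dependent across edges.

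Finally, at a single pair of nodes our model is the two-class latent class model \cite{LH}, known in crowdsourcing through \cite{DS}. The role of three views in identifying its parameters is classical \cite{Kruskal,AMR}; see \cite{LCZ} for instance-dependent label noise. So is the solution for the class proportion in terms of cumulants \cite{LH,PT}, which we adapt. Quantitative versions of identifiability \cite{BCV,ZCZJ} degrade as a class becomes rare, and that is the case we need. The idea of bounding excess risk by the Hellinger error of an estimated marginal distribution comes from empirical Bayes theory with known Gaussian noise \cite{JZ}.

\section{The oracle and the role of three realizations}\label{sec:oracle}

\subsection{Estimation with known parameters}

Call $Y_{ij}=(A^{(1)}_{ij},\dots,A^{(N)}_{ij})\in\{0,1\}^N$ the \emph{pattern} of the pair $(i,j)$. Let $\theta=(w,p_1,\dots,p_N,q_1,\dots,q_N)$ consist of an edge probability and of a false positive and a false negative probability for each realization. Define
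\[
f^1_\theta(y)=w\prod_{m=1}^N(1-q_m)^{y_m}q_m^{1-y_m},\qquad
f^0_\theta(y)=(1-w)\prod_{m=1}^Np_m^{y_m}(1-p_m)^{1-y_m}.
\]
The pattern distribution is $f_\theta=f^0_\theta+f^1_\theta$, and the posterior probability of an edge is $\tau_\theta=f^1_\theta/f_\theta$. Throughout, $0/0=0$, and $N\ge3$ unless stated otherwise. For $\delta\in(0,1/4]$, let
\[
\Theta_\delta=\big\{\theta\in[0,1]^{2N+1}:\ p_k,q_k\le\tfrac12-\delta\ \text{ for }k=1,2,3\big\}.
\]
There is no restriction on $w$ or on the other realizations, and error probabilities may be zero.

In the \emph{independent-pair model}, the variables $(A_{ij},Y_{ij})$, $i<j$, are independent, with $\P(A_{ij}=a,Y_{ij}=y)=f^a_{\theta_{ij}}(y)$. We abbreviate $f_{ij}=f_{\theta_{ij}}$ and $\tau_{ij}=\tau_{\theta_{ij}}$, and collect the parameters in symmetric matrices $W$, $P^{(m)}$ and $Q^{(m)}$. The risk is minimized by the oracle estimate $\phi^*_{ij}(Y_{ij})$, where $\phi^*_{ij}(y)=\one\{\tau_{ij}(y)>1/2\}$. Its risk is
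\[
R^*=\sum_{i<j}\sum_yf_{ij}(y)\min\{\tau_{ij}(y),1-\tau_{ij}(y)\}.
\]
For block models this is the oracle of \cite{LLL}. Dependent noise will be reduced to this model by conditioning.

\subsection{A stable formula for the posterior}

Let $g:\{0,1\}^N\to[0,\infty)$ be any function, to be thought of as an estimate of $f_\theta$. Fix a pattern $y$ with $g(y)>0$. For $S\subseteq\{1,2,3\}$, let $y^S$ be $y$ with the coordinates in $S$ flipped, and put $x_S=g(y^S)/g(y)$. With $s_k=1-2y_k$ and $[a]_+=\max\{a,0\}$, define
\begin{equation}\label{eq:cumulants}
\begin{gathered}
u_k=s_k(x_k-1),\qquad \kappa_{kl}=\big[s_ks_l(x_{kl}-x_kx_l)\big]_+,\\
\kappa=s_1s_2s_3\,(x_{123}-x_1x_{23}-x_2x_{13}-x_3x_{12}+2x_1x_2x_3),
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:t}
t_0=\frac12-\frac{\kappa}{2\sqrt{\kappa^2+4\kappa_{12}\kappa_{13}\kappa_{23}}},\quad
t_-=\frac{[u_1]_+[u_2]_+}{\kappa_{12}+|u_1u_2|},\quad
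t_+=1-\frac{[-u_1]_+[-u_2]_+}{\kappa_{12}+|u_1u_2|}.
\end{equation}
These three numbers lie in $[0,1]$, and $t_-\le t_+$. Our estimate of the posterior is
\[
T(g,y)=\median\{t_-,t_0,t_+\},
\]
with $T(g,y)=0$ if $g(y)=0$.

The expression $t_0$ is the classical cumulant formula for a mixing proportion. Applying it to the ratios $x_S$ instead of ordinary moments produces the posterior instead of the prior. It is unstable when all the cumulants are small. In that case the Cantelli-type bounds $t_-$ and $t_+$ turn out to be close to each other, and they determine the answer. Write $h^2(f,g)=\sum_y(\sqrt{f(y)}-\sqrt{g(y)})^2$. The following theorem is proved in Appendix~\ref{ap:stable}.

\begin{theorem}[Stability of the posterior]\label{thm:stable}
There is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $N\ge3$, $\theta\in\Theta_\delta$ and $f=f_\theta$, and let $g\ge0$ be arbitrary. Then for every $y$ with $f(y)>0$,
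\begin{equation}\label{eq:pointwise}
|T(g,y)-\tau_\theta(y)|\le C_\delta\max_{S\subseteq\{1,2,3\}}\frac{|g(y^S)-f(y^S)|}{f(y)+f(y^S)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:integrated}
\sum_yf(y)|T(g,y)-\tau_\theta(y)|\le C_\delta\|g-f\|_1,\qquad
\sum_yf(y)|T(g,y)-\tau_\theta(y)|^2\le C_\delta h^2(f,g).
\end{equation}
\end{theorem}

The map $T$ does not depend on $\delta$, and $g$ need not belong to the model. The denominator in \eqref{eq:pointwise} is what makes sparse networks tractable. A pattern much rarer than $y$ need not be estimated to any relative accuracy, and for a pattern much more common than $y$ relative accuracy is enough.

\section{The estimation algorithm}\label{sec:algorithm}

\subsection{Estimating the pattern probabilities}\label{sec:pilot}

Assign each pair of nodes to one of two folds by an independent fair coin flip. From the patterns in one fold we compute estimates $g_{ij}$ of $f_{ij}$ for all pairs, in one of two ways.

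The \emph{spectral estimate} uses singular value thresholding \cite{Chatterjee,Xu} with the regularization of \cite{LLV}. For an adjacency matrix $B$ and $d\ge1$, define $\hat F(B,d)$ as follows. Delete all edges at nodes of degree greater than $20d$. Set to zero the eigenvalues of absolute value at most $2C_0\sqrt d$, where $C_0$ is the absolute constant fixed in Appendix~\ref{ap:spectral}. Then clip the entries to $[0,d/n]$. For a pattern $y$, let $B^y$ be the graph of those pairs in the fold whose pattern is $y$. We set
\[
g_{ij}(y)=2\hat F(B^y,d_y)_{ij},
\]
with $d_y$ specified below.

The \emph{block estimate} with $K$ communities is $g_{ij}=f_{\hat\theta_{ij}}$, where $\hat\theta$ maximizes the likelihood of the patterns in the fold. The maximum is over all assignments of nodes to $K$ communities and all block parameters with coordinates in $\{0,1/J,\dots,1\}$, where $J=2(N+1)n^2$.

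\subsection{The complete algorithm}

Fix $\eta\in[0,1/2)$. The following steps are carried out once for each fold.
\begin{enumerate}
\item Compute estimates $g_{ij}\ge0$ for all pairs from the patterns in the fold.
\item Set $\hat\tau_{ij}(y)=T(g_{ij},y)$, and let $\bar\tau(y)$ be its average over all pairs.
\item Set $\phi_{ij}(y)=0$ if $\bar\tau(y)<\eta$, set $\phi_{ij}(y)=1$ if $\bar\tau(y)>1-\eta$, and otherwise set $\phi_{ij}(y)=\one\{\hat\tau_{ij}(y)>1/2\}$.
\item For each pair in the \emph{other} fold, output $\hat A_{ij}=\phi_{ij}(Y_{ij})$ and the estimated posterior $\hat\pi_{ij}=\hat\tau_{ij}(Y_{ij})$.
\end{enumerate}
With $\eta=0$, step 3 simply thresholds the estimated posterior. A positive $\eta$ guards against errors on patterns that are very common and never in doubt. Only observed patterns need to be processed, so with the spectral estimate the running time is polynomial in $n$ and $N$.

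The next result, proved in Appendix~\ref{ap:excess}, applies to any method used in step 1.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Consider the independent-pair model with all $\theta_{ij}\in\Theta_\delta$. Let $\eta=0$ and $H=\E\sum_{i<j}h^2(f_{ij},g_{ij})$. Then
\[
R(\hat A)\le R^*+C\big(\sqrt{R^*H}+H\big),
\]
where $C$ depends only on $\delta$.
\end{lemma}

\subsection{A guarantee for exchangeable networks with dependent noise}

Let $A,A^{(1)},\dots,A^{(N)}$ now be random graphs on the node set $\N$, with the realizations observed on the first $n$ nodes. We also allow hidden real-valued node attributes $c=(c_i)$, such as community labels. These may be taken constant. A subscript $-ij$ denotes all entries of a graph except the one for the pair $\{i,j\}$. We make three assumptions.
\begin{enumerate}
\item[(E1)] The joint distribution of $(c,A,A^{(1)},\dots,A^{(N)})$ is invariant under finite permutations of the nodes.
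\item[(E2)] The graphs $A^{(1)},\dots,A^{(N)}$ are independent given $(c,A)$.
\item[(E3)] For $k=1,2,3$, almost surely $\P\big(A^{(k)}_{12}\ne A_{12}\mid c,A,A^{(k)}_{-12}\big)<1/2$.
\end{enumerate}
When errors are independent across edges, (E3) is the identifiability condition of \cite{LLL} that error probabilities are below $1/2$. It also holds whenever errors are independent, with probabilities below $1/2$, given $(c,A)$ and some random effects of the realization.

We compete with an oracle that knows the joint distribution, the attributes, the infinite realizations and all other entries of $A$. Its posterior and its error probability are
\[
\pi_{ij}=\P\big(A_{ij}=1\mid c,A_{-ij},A^{(1)},\dots,A^{(N)}\big),\qquad
\varrho=\E\min\{\pi_{12},1-\pi_{12}\}.
\]
Every estimator has less information, so its risk is at least $\binom n2\varrho$. The proof of our main theorem is in Appendix~\ref{ap:exch}.

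\begin{theorem}[Three realizations suffice]\label{thm:main}
Run the algorithm with the spectral estimate, $d_y=n$ and $\eta=0$. For every $N\ge3$ and every distribution satisfying (E1)--(E3), as $n\to\infty$,
\[
\binom n2^{-1}R(\hat A)\to\varrho
\qquad\text{and}\qquad
\binom n2^{-1}\sum_{i<j}\E|\hat\pi_{ij}-\pi_{ij}|\to0 .
\]
\end{theorem}

This estimator takes no input other than the data. The second limit shows that it recovers the oracle's uncertainty about the edges as well as its decisions.

\subsection{A guarantee for sparse networks and low-rank noise}

For sparse networks an error of $o(n^2)$ says little, and the excess risk should be compared with $R^*$ itself. We return to the independent-pair model. The parameter matrices are given diagonal entries too, which do not affect the data.

Call the model \emph{$L$-balanced} if each of the matrices $W$, $P^{(m)}$, $Q^{(m)}$, and each of their entrywise complements $1-W$, $1-P^{(m)}$, $1-Q^{(m)}$, has positive entries within a factor $L$ of one another. Different matrices may have unrelated scales. In particular, false edges may far outnumber true ones. Let $F^y=(f_{ij}(y))_{i,j\le n}$, and measure the relative distance to rank $r$ by
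\[
a_r=\max_y\ \min_{\rank G\le r}\ \frac{\|F^y-G\|_F}{n\max_{i,j}F^y_{ij}} .
\]
The next two results are proved in Appendix~\ref{ap:sparse}.

\begin{theorem}[Sparse networks]\label{thm:sparse}
Put $\Lambda=L^{N+1}$. Run the algorithm with the spectral estimate, $\eta=1/(4\Lambda^2)$ and $d_y=8\Lambda(1+E_y/n)$, where $E_y$ is the number of edges of $B^y$. There is a constant $C$, depending only on $\delta$, $L$ and $N$, such that the following holds. For every $L$-balanced model with all $\theta_{ij}\in\Theta_\delta$, and every $r\ge1$ with $a_r\le1/C$,
\[
R(\hat A)\le R^*+C\big(a_rR^*+\sqrt{rnR^*}+rn\big).
\]
\end{theorem}

For a block model with $K$ communities, $a_K=0$. If all parameter matrices have rank at most $k$, then $a_r=0$ for $r=2(k+1)^{N+1}$, because rank is submultiplicative under entrywise products. This covers balanced degree-corrected models and low-rank noise, and the noise need not share any structure with the network. Low rank is not needed for the ratio of the risks to converge.

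\begin{corollary}[Arbitrary kernels and scales]\label{cor:kernel}
Let $z_1,z_2,\dots$ be i.i.d.\ in any measurable space. Let $\psi_0,\dots,\psi_{2N}$ be symmetric measurable kernels with values in $[1/L,1]$, where $L\ge2$. Suppose that
\[
W_{ij}=\rho_0\psi_0(z_i,z_j),\quad P^{(m)}_{ij}=\rho_m\psi_m(z_i,z_j),\quad Q^{(m)}_{ij}=\rho_{N+m}\psi_{N+m}(z_i,z_j),
\]
where $\rho_0,\dots,\rho_{2N}\in(0,1/2-\delta]$ depend on $n$ arbitrarily. Compute risks conditionally on $(z_i)$. Then almost surely, if $R^*/n\to\infty$, the estimator of Theorem~\ref{thm:sparse} satisfies $R(\hat A)/R^*\to1$.
\end{corollary}

The variable $z_i$ may include a separate random effect of node $i$ in each realization. The corollary therefore covers sparse networks with dependent errors.

\subsection{The optimal rate for block models}

Let $\MM_K$ be the class of independent-pair models in which $\theta_{ij}\in\Theta_\delta$ depends only on the labels $\{c_i,c_j\}$, for some $c\in\{1,\dots,K\}^n$. No balance is assumed. Part (a) below is proved in Appendix~\ref{ap:block} and part (b) in Appendix~\ref{ap:lower}.

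\begin{theorem}[Minimax excess risk]\label{thm:block}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D=n\log K+NK^2\log(Nn)$. With the block estimate and $\eta=0$, every model in $\MM_K$ satisfies
\[
R(\hat A)\le R^*+C\big(\sqrt{R^*D}+D\big),
\]
where $C$ depends only on $\delta$.
\item[(b)] Let $3\le K\le n$ and $0\le R\le n^2$. For every estimator $\tilde A$ there is a model in $\MM_K$ with $R^*\le R$ and
\[
R(\tilde A)\ge R^*+C^{-1}\big(\sqrt{Rn\log K}+n\log K\big),
\]
where $C$ is an absolute constant. If $R\ge n\log_2K$ and $C$ is allowed to depend on $N$, the model can be chosen $3$-balanced, with error probabilities common to all pairs and all realizations.
\end{enumerate}
\end{theorem}

For fixed $N$ and $3\le K\le\sqrt n$, $D$ is of order $n\log K$ and the two bounds match. With $K=3$, part (b) also shows that the term $\sqrt{nR^*}$ in Theorem~\ref{thm:sparse} cannot be improved. In particular, among block models where the oracle makes at most $d$ errors per node, for $d\ge2$ and fixed $K\ge3$ and $N$, the optimal excess is of order $\sqrt d$ errors per node. This holds with $N=3$ even when degrees are bounded.

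\section{Examples}\label{sec:examples}

\subsection{Node-level artifacts}
Let $A$ be an Erd\H{o}s--R\'enyi graph with edge probability $1/2$, and let $N=3$. In each realization, each node is independently faulty with probability $\e\in(0,1)$. Pairs with a faulty endpoint are flipped independently with probability $1/3$, and all other pairs are recorded correctly. Conditions (E1)--(E3) hold. Put $\nu=1-(1-\e)^2$.

Marginally, every pair has $w=1/2$ and $p=q=\nu/3$. The oracle of \cite{LLL} with these parameters is the majority vote, whose error probability is $\nu^2/3-2\nu^3/27$. The oracle of Theorem~\ref{thm:main} can identify the faulty nodes. It errs only on pairs affected in all three realizations, so $\varrho=7\nu^3/27$. Our estimator attains $\varrho$, and so improves on the majority vote by a factor that is unbounded as $\e\to0$.

\subsection{Two realizations do not suffice}
Let $N=2$, with all pairs sharing the parameters $(w,p,q)=(2/3,0,1/4)$ in one model and $(1/3,1/4,0)$ in another. Both models give probability $3/8$ to each of the patterns $00$ and $11$, and $1/8$ to each of $01$ and $10$. The data therefore have the same distribution. A pair on which the realizations disagree is surely an edge in the first model and surely a non-edge in the second. Hence the two excess risks of any estimator add up to at least $\frac14\binom n2$.

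\subsection{Marginal accuracy does not suffice}
Suppose (E3) is weakened to $\P(A^{(m)}_{12}\ne A_{12}\mid c,A)<1/2$ for all $m$. Let $A$ be Erd\H{o}s--R\'enyi with edge probability $1/4$ in one model and $3/4$ in another. Let each realization independently equal $A$ with probability $2/3$, and the complement of $A$ otherwise. The weakened condition holds. Moreover $\varrho=0$, and an estimator that knows the model has risk $o(n^2)$.

In each model, with probability at least $3^{-N}$, all realizations equal the sparser of $A$ and its complement. Given this event the data have the same distribution in both models, but the correct answers are complementary. The two risks of any estimator thus add up to at least $3^{-N}\binom n2$. No fixed number of realizations is enough.

\section{Discussion}

We have shown that the oracle risk for recovering a network can be attained from three realizations, with exchangeability in place of a block model and of independent errors. The posterior probability of an edge is a stable function of the observable distribution even where the parameters are not. By Lemma~\ref{lem:oracle}, any improvement in estimating the distribution of observed multilayer networks in Hellinger distance carries over to this problem.

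Some limitations remain. Independence across realizations is used throughout, and (E3) excludes nodes that are erased entirely from one of the three reference realizations. Theorem~\ref{thm:main} gives no rate of convergence. The constant in Theorem~\ref{thm:sparse} grows exponentially with $N$. The constant in Theorem~\ref{thm:block}(a) does not depend on $N$, but we do not know how to compute the block estimate in polynomial time. An efficient method with good dependence on $N$, and an extension to weighted observations, are natural next steps.

\appendix

\section{Stability of the posterior}\label{ap:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $\tau=\tau_\theta(y)$ and $v=\tau(1-\tau)$, and let $\Delta$ be the maximum in \eqref{eq:pointwise}. In this proof $C$ denotes constants depending only on $\delta$. For fixed $g$, both sides of \eqref{eq:pointwise} are continuous in $\theta$ where $f_\theta(y)>0$. We may therefore assume that all coordinates of $\theta$ lie in $(0,1)$. Since $T$ takes values in $[0,1]$, we may also assume that $\Delta\le\delta^3/B$, where $B=B(\delta)\ge1$ is chosen in Step 4. In particular $\Delta\le1/4$ and $g(y)\ge(1-2\Delta)f(y)>0$. The quantities in \eqref{eq:cumulants} and \eqref{eq:t} carry a hat when computed from $g$, and no hat when computed from $f$.

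\medskip\noindent\emph{Step 1: the formula is exact at $f$.}
Let $\alpha_k=f^1_\theta(y^{\{k\}})/f^1_\theta(y)$ and $\beta_k=f^0_\theta(y^{\{k\}})/f^0_\theta(y)$. By the product form of $f^1_\theta$ and $f^0_\theta$,
\[
x_S=\tau\prod_{k\in S}\alpha_k+(1-\tau)\prod_{k\in S}\beta_k .
\]
Thus the $x_S$ are the mixed moments of the variables $\beta_k+(\alpha_k-\beta_k)X$, where $X\sim\mathrm{Bernoulli}(\tau)$. Since $\alpha_k=((1-q_k)/q_k)^{s_k}$ and $\beta_k=(p_k/(1-p_k))^{s_k}$,
\begin{equation}\label{eq:sep}
s_k\frac{\alpha_k-1}{\alpha_k+1}=1-2q_k\ge2\delta,\qquad
s_k\frac{1-\beta_k}{\beta_k+1}=1-2p_k\ge2\delta .
\end{equation}
Put $M_k=1+x_k$ and $D_k=s_k(\alpha_k-\beta_k)/M_k$. By \eqref{eq:sep}, $s_k(\alpha_k-\beta_k)\ge2\delta(2+\alpha_k+\beta_k)$, so $D_k\ge2\delta$.

From now on, divide $u_k$ and $\hat u_k$ by $M_k$, divide $\kappa_{kl}$ and $\hat\kappa_{kl}$ by $M_kM_l$, and divide $\kappa$ and $\hat\kappa$ by $M_1M_2M_3$, keeping the same names. This changes none of the quantities in \eqref{eq:t}. The second and third central moments of $X$ are $v$ and $v(1-2\tau)$. With $V=vD_1D_2D_3>0$, we obtain
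\begin{equation}\label{eq:exact}
|u_k|\le1,\qquad \kappa_{kl}=vD_kD_l\le\frac V{2\delta},\qquad \kappa=(1-2\tau)V,\qquad \kappa_{12}\kappa_{13}\kappa_{23}=vV^2 .
\end{equation}
Hence $\kappa^2+4\kappa_{12}\kappa_{13}\kappa_{23}=V^2$ and $t_0=\tau$.

\medskip\noindent\emph{Step 2: the bounds $t_\pm$.}
We have $u_k=s_k(\beta_k-1)/M_k+\tau D_k$. By \eqref{eq:sep}, the first term is at most $-2\delta(1+\beta_k)/M_k$, which is negative. Also $1+\beta_k\ge M_k-|x_k-\beta_k|=M_k(1-\tau D_k)$. These facts, and the same argument with $\alpha_k$, give
\begin{equation}\label{eq:u}
u_k\le\min\{\tau D_k,\ 2\tau D_k-2\delta\},\qquad
-u_k\le\min\{(1-\tau)D_k,\ 2(1-\tau)D_k-2\delta\}.
\end{equation}
If $u_1,u_2>0$, then $(1-\tau)u_1u_2\le(1-\tau)\tau^2D_1D_2=\tau\kappa_{12}$, which says that $t_-\le\tau$. Otherwise $t_-=0$. The argument for $t_+$ is symmetric, so $t_-\le\tau\le t_+$.

Suppose that $\kappa_{12}\le\delta^2/2$. For $k=1,2$ we then have $\min\{\tau,1-\tau\}D_k\le2vD_k\le\kappa_{12}/\delta\le\delta/2$. By \eqref{eq:u}, $u_1$ and $u_2$ are both at most $-\delta$ or both at least $\delta$. Therefore
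\begin{equation}\label{eq:narrow}
\kappa_{12}\le\delta^2/2\quad\Longrightarrow\quad t_+-t_-=\frac{\kappa_{12}}{\kappa_{12}+|u_1u_2|}\le\frac{\kappa_{12}}{\delta^2}.
\end{equation}
It also follows that $\kappa_{12}+|u_1u_2|\ge\delta^2/2$ in all cases.

\medskip\noindent\emph{Step 3: perturbation of the cumulants.}
By the definition of $\Delta$,
\[
|\hat x_S-x_S|\le\frac{\Delta(1+x_S)+2\Delta x_S}{1-2\Delta}\le6\Delta(1+x_S).
\]
Let $\bar x_S=x_S/\prod_{k\in S}M_k$. Since $M_k\ge1$, replacing $x_S$ by $\hat x_S$ changes $\bar x_S$ by at most $6\Delta(1+\bar x_S)$. By \eqref{eq:cumulants} and \eqref{eq:exact}, $\bar x_k\le1$, $\bar x_{kl}\le1+\kappa_{kl}$ and $\bar x_{123}\le C(1+V)$. Each monomial in \eqref{eq:cumulants} has at most one factor with $|S|\ge2$. Consequently
\begin{equation}\label{eq:perturb}
|\hat u_k-u_k|\le C\Delta,\qquad|\hat\kappa_{kl}-\kappa_{kl}|\le C\Delta(1+\kappa_{kl}),\qquad|\hat\kappa-\kappa|\le C\Delta(1+V).
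\end{equation}
The numerators in $t_\pm$ thus change by at most $C\Delta$, and their denominator by at most $C\Delta(1+\kappa_{12})$. By Step 2 this denominator is at least $(1+\kappa_{12})/C$. Since the fractions lie in $[0,1]$,
\begin{equation}\label{eq:tpm}
|\hat t_--t_-|+|\hat t_+-t_+|\le C\Delta .
\end{equation}

\medskip\noindent\emph{Step 4: the case $V\ge B\Delta$.}
Put $\zeta=\Delta(1+V)/V$, so that $\Delta\le\zeta\le2/B$. The constants in this step do not depend on $B$. Expanding the product and using \eqref{eq:perturb}, then \eqref{eq:exact} and $\Delta\le V$, we get
\[
|\hat\kappa_{12}\hat\kappa_{13}\hat\kappa_{23}-vV^2|\le C\big(\Delta vV^2+\Delta V^2+\Delta^2V+\Delta^3\big)\le C\Delta V^2 .
\]
Also $|\hat\kappa-\kappa|\le C\zeta V$ and $|\kappa|\le V$. Hence $\hat V^2=\hat\kappa^2+4\hat\kappa_{12}\hat\kappa_{13}\hat\kappa_{23}$ satisfies $|\hat V^2-V^2|\le C\zeta V^2$. For $B$ large enough, this gives $\hat V^2\ge V^2/2$ and
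\begin{equation}\label{eq:rough}
|\hat t_0-\tau|\le C\zeta\le1/4 .
\end{equation}
Note that $v\zeta=\Delta(v+v/V)\le\Delta(1+(2\delta)^{-3})$. If $v\ge3/16$, then $\zeta\le C\Delta$, and \eqref{eq:rough} gives $|\hat t_0-\tau|\le C\Delta$. If $v<3/16$, then $|1-2\tau|>1/2$, so $|1-\tau-\hat t_0|\ge1/4$ by \eqref{eq:rough}. The identity $\hat t_0(1-\hat t_0)=\hat\kappa_{12}\hat\kappa_{13}\hat\kappa_{23}/\hat V^2$ now yields
\[
\tfrac14|\hat t_0-\tau|\le|\hat t_0(1-\hat t_0)-v|
=\frac{|\hat\kappa_{12}\hat\kappa_{13}\hat\kappa_{23}-v\hat V^2|}{\hat V^2}\le C(\Delta+v\zeta)\le C\Delta .
\]
In both cases $|\hat t_0-t_0|\le C\Delta$. The median is Lipschitz in the maximum norm, and $\median\{t_-,t_0,t_+\}=\tau$. Together with \eqref{eq:tpm}, this proves \eqref{eq:pointwise}.

\medskip\noindent\emph{Step 5: the case $V<B\Delta$.}
Here $\kappa_{12}\le B\Delta/(2\delta)\le\delta^2/2$, so $t_+-t_-\le C\Delta$ by \eqref{eq:narrow}. Since $\tau\in[t_-,t_+]$ and $T(g,y)\in[\hat t_-,\hat t_+]$, \eqref{eq:tpm} again gives \eqref{eq:pointwise}.

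\medskip\noindent\emph{Step 6: summation.}
Each pattern $z$ equals $y^S$ for exactly eight pairs $(y,S)$. The first bound in \eqref{eq:integrated} follows at once. For the second, let $z=y^S$ and $b=|\sqrt{g(z)}-\sqrt{f(z)}|/\sqrt{f(y)+f(z)}$. The corresponding ratio in \eqref{eq:pointwise} is at most $2b+b^2$, and $\min\{1,2b+b^2\}\le3b$. Since $|T(g,y)-\tau|\le C\min\{1,\Delta\}$,
\[
f(y)|T(g,y)-\tau|^2\le C\sum_S\Big(\sqrt{g(y^S)}-\sqrt{f(y^S)}\Big)^2 .
\]
Summing over $y$ completes the proof.
\end{proof}

\section{Risk of the algorithm}

\subsection{Excess risk}\label{ap:excess}

For one run of steps 1--3 of the algorithm, define
\[
\Reg(y)=\sum_{i<j}f_{ij}(y)\,|2\tau_{ij}(y)-1|\,\one\{\phi_{ij}(y)\ne\phi^*_{ij}(y)\}.
\]
Condition on the assignment to folds and on the patterns in the fold used for this run. The rules $\phi_{ij}$ are then fixed, while the pairs in the other fold keep their original distribution. Their conditional excess risk is therefore at most $\sum_y\Reg(y)$. The two runs have the same distribution, so
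\begin{equation}\label{eq:basic}
R(\hat A)-R^*\le2\,\E\sum_y\Reg(y).
\end{equation}
We will also use the elementary implication
\begin{equation}\label{eq:plugin}
\one\{\hat\tau>1/2\}\ne\one\{\tau>1/2\}\quad\Longrightarrow\quad|\tau-1/2|\le|\hat\tau-\tau| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Fix a pair and a pattern at which $\phi\ne\phi^*$. Put $b=|\tau-1/2|$ and $\ell=\min\{\tau,1-\tau\}$. Since $2\ell+2b=1$, \eqref{eq:plugin} gives
\[
|2\tau-1|=4\ell b+4b^2\le4\sqrt\ell\,|\hat\tau-\tau|+4|\hat\tau-\tau|^2 .
\]
Multiply by $f_{ij}(y)$, sum, and take expectations. The sum of $f\ell$ over all pairs and patterns is $R^*$. The expected sum of $f|\hat\tau-\tau|^2$ is at most $C_\delta H$ by \eqref{eq:integrated}. The Cauchy--Schwarz inequality and \eqref{eq:basic} finish the proof.
\end{proof}

\subsection{The spectral estimate}\label{ap:spectral}

Let $B$ be the adjacency matrix of a graph on $n$ nodes with independent edges. Put $F=\E B$ and $d_0=n\max_{i,j}F_{ij}$. We use two known results.

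First, by \cite[Theorem 2.1]{LLV}, the following holds with probability at least $1-n^{-3}$. Take any set of at most $10n/d_0$ nodes and reduce the weights of their edges in any way. If the resulting matrix $B'$ has maximal degree $d'$, then $\|B'-F\|\le C(\sqrt{d_0}+\sqrt{d'})$. Second, $\|B-F\|\le C\sqrt n$ with probability at least $1-4e^{-n}$ \cite[Corollary 4.4.8]{Vershynin}. Both constants are absolute. The following consequence uses a standard thresholding argument; compare \cite{Xu}.

\begin{lemma}[Error of the spectral estimate]\label{lem:spectral}
There are absolute constants $C_0$ and $C$ such that, with probability at least $1-Cn^{-3}$, every matrix $G$ satisfies
\[
\|\hat F(B,d)-F\|_F^2\le C\big(d\rank G+\|F-G\|_F^2\big).
\]
This holds for $d=n$ and, if $d_0\ge1$, simultaneously for all $d\ge d_0$.
\end{lemma}

\begin{proof}
Let $d_0\ge1$ and $s=\lfloor10n/d_0\rfloor+1$. If $s$ nodes have degree above $20d_0$, then they meet more than $10d_0s$ edges. A fixed set of $s$ nodes meets at most $d_0s$ edges in expectation. By the Chernoff bound and a union bound, this happens with probability at most $2^n(e/10)^{10d_0s}\le e^{-n}$. Otherwise, for every $d\ge d_0$, edges are deleted at no more than $10n/d_0$ nodes, and the remaining degrees are at most $20d$. The first result then gives $\|B'-F\|\le C_0\sqrt d$ for a suitable $C_0$. For $d=n$ no edges are deleted, and the second result gives the same bound.

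Put $\lambda=2C_0\sqrt d$. Let $M$ be $B'$ after thresholding, and let $k$ be its rank. By Weyl's inequality, the singular values of $F$ satisfy $\sigma_j>\lambda/2$ for $j\le k$ and $\sigma_j\le3\lambda/2$ for $j>k$. If $F_k$ is the truncated singular value decomposition of $F$, then $M-F_k$ has rank at most $2k$ and norm at most $3\lambda$. Hence
\[
\|M-F\|_F^2\le36k\lambda^2+2\sum_{j>k}\sigma_j^2\le C\sum_j\min\{\sigma_j^2,\lambda^2\}\le C\big(\lambda^2\rank G+\|F-G\|_F^2\big).
\]
The entries of $F$ lie in $[0,d/n]$, so clipping does not increase the error.
\end{proof}

\subsection{Sparse networks}\label{ap:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Constants here depend on $\delta$, $L$ and $N$. By balance, each of $f^0_{\theta_{ij}}(y)$, $f^1_{\theta_{ij}}(y)$ and $f_{ij}(y)$ varies with $(i,j)$ by at most a factor $\Lambda$. The odds $\tau_{ij}(y)/(1-\tau_{ij}(y))$ therefore vary by at most a factor $\Lambda^2$. Let $\mu_y=\sum_{i<j}f_{ij}(y)$, so that $\max_{i,j}F^y_{ij}\le4\Lambda\mu_y/n^2$.

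\medskip\noindent\emph{Error of the pattern probabilities.}
The graph $B^y$ has independent edges with probabilities $f_{ij}(y)/2$, so its parameter $d_0$ is at most $2\Lambda\mu_y/n$. By Bernstein's inequality, $|E_y-\mu_y/2|\le\mu_y/4+n$ with probability at least $1-2e^{-n/5}$. In that case $d_0\le d_y\le C(1+\mu_y/n)$. We work on the event where this and Lemma~\ref{lem:spectral} hold for all $y$. Its complement has probability at most $Cn^{-3}$ and contributes at most $C$ to \eqref{eq:basic}.

If $d_0\ge1$, apply Lemma~\ref{lem:spectral} with $G$ equal to half the best rank-$r$ approximation of $F^y$. The diagonal of $F^y$ adds at most $C\mu_y/n$ to the squared error, and so
\[
\sum_{i<j}\big(g_{ij}(y)-f_{ij}(y)\big)^2\le C\Big(r+\frac{r\mu_y}n+\frac{a_r^2\mu_y^2}{n^2}\Big).
\]
If $d_0<1$, then $\mu_y\le n$ and $d_y\le C$. Both $g_{ij}(y)$ and $f_{ij}(y)$ are then at most $C/n$, so the same bound holds. By the Cauchy--Schwarz inequality,
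\[
\sum_{i<j}|g_{ij}(y)-f_{ij}(y)|\le C\big(rn+\sqrt{rn\mu_y}+a_r\mu_y\big).
\]

\medskip\noindent\emph{Error of the posterior.}
Let $\e_y$ be the average of $|\hat\tau_{ij}(y)-\tau_{ij}(y)|$ over all pairs. We have $\binom n2(f_{ij}(y)+f_{ij}(z))\ge(\mu_y+\mu_z)/\Lambda$. With $z$ ranging over the eight patterns $y^S$, \eqref{eq:pointwise} gives
\begin{equation}\label{eq:eps}
\mu_y\e_y\le C\sum_z\frac{\mu_y}{\mu_y+\mu_z}\big(rn+\sqrt{rn\mu_z}+a_r\mu_z\big)\le C_1\big(rn+\sqrt{rn\mu_y}+a_r\mu_y\big).
\end{equation}

\medskip\noindent\emph{Excess risk.}
Assume $a_r\le\eta/(4C_1)$ and fix $y$. There are three cases.

If $\e_y>\eta/2$, then \eqref{eq:eps} forces $\mu_y\le Crn$. Hence $\Reg(y)\le\mu_y\le Crn$.

Suppose $\e_y\le\eta/2$ and $\bar\tau(y)<\eta$. Then some pair has $\tau_{ij}(y)<2\eta=1/(2\Lambda^2)$, and hence odds below $\Lambda^{-2}$. All pairs then have odds below one, so $\Reg(y)=0$. The same conclusion holds if $\e_y\le\eta/2$ and $\bar\tau(y)>1-\eta$.

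In the remaining case, the average of $\tau_{ij}(y)$ lies in $[\eta/2,1-\eta/2]$. All the odds then lie between $\eta/(2\Lambda^2)$ and $2\Lambda^2/\eta$, which implies $\mu_y\le CR^*$. By \eqref{eq:plugin} and \eqref{eq:eps},
\[
\Reg(y)\le2\Lambda\mu_y\e_y\le C\big(rn+\sqrt{rnR^*}+a_rR^*\big).
\]
Summing over $y$ and using \eqref{eq:basic} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
The model is $L$-balanced. Fix $\e>0$. Linear combinations of indicators of rectangles are dense in $L^2$ of a product measure. Hence there is a partition of the latent space into finitely many cells, say $r$, such that each $\psi_m$ is within $\e$ in $L^2$ of a kernel $\bar\psi_m$ that is constant on products of cells and takes values in $[1/L,1]$.

Let $G^y$ be defined like $F^y$, using the kernels $\bar\psi_m$. Its rank is at most $r$. Each factor in $f^0_\theta$ and $f^1_\theta$ changes by a relative amount of at most $L|\psi_m-\bar\psi_m|$. Therefore, whatever the scales,
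\[
|F^y_{ij}-G^y_{ij}|\le CF^y_{ij}\sum_m|\psi_m-\bar\psi_m|(z_i,z_j).
\]
By the strong law for U-statistics, $\limsup_na_r\le C\e$ almost surely. If $\e$ is small and $R^*/n\to\infty$, Theorem~\ref{thm:sparse} gives $\limsup_nR(\hat A)/R^*\le1+C\e$. Let $\e\to0$ along a sequence.
\end{proof}

\subsection{Block models}\label{ap:block}

\begin{proof}[Proof of Theorem~\ref{thm:block}(a)]
By Lemma~\ref{lem:oracle}, it suffices to show that $H\le CD$. We use the usual argument for maximum likelihood over a finite set. There are at most $K^n(J+1)^{(2N+1)K^2}\le e^{CD}$ candidates.

Round each coordinate $x$ of the true parameters towards $1/2$, to a point $x^\circ$ of the grid. Then $x\le(1+2/J)x^\circ$ and $1-x\le(1+2/J)(1-x^\circ)$. Writing $\LL$ for the likelihood of the fold, we get
\[
\LL(\theta)\le(1+2/J)^{(N+1)n^2/2}\LL(\theta^\circ)\le e\,\LL(\hat\theta).
\]
For a fixed candidate $\theta'$, put $h_{ij}^2=h^2(f_{ij},f_{\theta'_{ij}})$. Each pair is in the fold independently with probability $1/2$, so Markov's inequality gives
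\[
\P\big(e\,\LL(\theta')\ge\LL(\theta)\big)\le\sqrt e\ \E\sqrt{\frac{\LL(\theta')}{\LL(\theta)}}=\sqrt e\prod_{i<j}\Big(1-\frac{h_{ij}^2}4\Big)\le\sqrt e\exp\Big(-\frac14\sum_{i<j}h_{ij}^2\Big).
\]
By a union bound, $\P(\sum_{i<j}h^2(f_{ij},g_{ij})\ge t)\le\exp(1/2+CD-t/4)$. Integrating over $t$ gives $H\le CD$.
\end{proof}

\section{Exchangeable networks}\label{ap:exch}

The Aldous--Hoover theorem makes different pairs of nodes conditionally independent. It says nothing about dependence among the $N$ observations of one pair. The next lemma supplies the product form that we need. Its first step, the recovery of the kernel from the other entries, is a known phenomenon (see the treatment of shell $\sigma$-fields in \cite[Chapter 7]{Kallenberg}). We include a short proof.

\begin{lemma}[Reduction to independent pairs]\label{lem:rep}
Assume (E1)--(E3). On an extension of the probability space, there are i.i.d.\ uniform variables $\xi=(\xi_0,\xi_1,\dots)$ and a measurable map $\theta$, symmetric in its last two arguments, with the following properties. Given $\xi$, the variables $(A_{ij},Y_{ij})$ follow the independent-pair model with $\theta_{ij}=\theta(\xi_0,\xi_i,\xi_j)$. Almost surely $\theta_{ij}\in\bigcup_{\delta>0}\Theta_\delta$ and $\pi_{ij}=\tau_{ij}(Y_{ij})$.
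\end{lemma}

\begin{proof}
Let $Z_{ij}=(A_{ij},Y_{ij})$. By the Aldous--Hoover theorem \cite[Theorem 7.22]{Kallenberg}, (E1) yields $\xi$ such that $c_i$ is a function of $(\xi_0,\xi_i)$ and, given $\xi$, the $Z_{ij}$, $i<j$, are independent with distributions $\nu_{ij}=\nu(\xi_0,\xi_i,\xi_j)$. Here $\nu$ is measurable and symmetric in its last two arguments. Let $\GG$ be the completed $\sigma$-field generated by $c$ and $Z_{-12}$. The distribution of $Z_{12}$ given $\xi$ and $\GG$ is $\nu_{12}$.

We claim that $\nu_{12}$ is $\GG$-measurable. Fix a possible value $z$ of $Z_{12}$. For fixed $\xi_0$, view $\psi(x,x')=\nu(\xi_0,x,x')(\{z\})$ as a self-adjoint Hilbert--Schmidt operator on $L^2[0,1]$, with eigenvalues $\lambda_l\in[-1,1]$. Let $\psi^j$ be the kernel of its $j$th power. For $j\ge2$, take infinitely many paths of length $j$ from node 1 to node 2 with disjoint interiors. For each path, consider the indicator that $Z$ equals $z$ on all its steps. Given $(\xi_0,\xi_1,\xi_2)$, these indicators are i.i.d.\ with mean $\psi^j(\xi_1,\xi_2)$. None of them involves the pair $\{1,2\}$. By the law of large numbers, $\psi^j(\xi_1,\xi_2)$ is $\GG$-measurable.

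The polynomial $\chi_j(t)=t-t(1-t^2)^j$ has no constant or linear term, so $\chi_j(\psi)(\xi_1,\xi_2)$ is $\GG$-measurable too. By dominated convergence,
\[
\E\big|\psi(\xi_1,\xi_2)-\chi_j(\psi)(\xi_1,\xi_2)\big|^2=\E\sum_l\lambda_l^2(1-\lambda_l^2)^{2j}\to0 .
\]
This proves the claim. Thus $\nu_{12}$ is the distribution of $Z_{12}$ given $\GG$.

By (E2), the realizations are independent given $(c,A)$. Conditioning each of them on a function of itself preserves independence. Hence $A^{(1)}_{12},\dots,A^{(N)}_{12}$ are independent given $(c,A,A^{(1)}_{-12},\dots,A^{(N)}_{-12})$, and the conditional distribution of $A^{(m)}_{12}$ is the same as given $(c,A,A^{(m)}_{-12})$. The larger conditioning is exactly conditioning on $\GG$ and $A_{12}$.

It follows that almost surely, for each value $a$ of $A_{12}$ that has positive probability under $\nu_{12}$, the distribution of the pattern given $a$ under $\nu_{12}$ is a product measure. By (E3), each of its first three coordinates differs from $a$ with probability less than $1/2$. Read off $\theta_{12}$ from $\nu_{12}$, setting to zero the error probabilities for a value $a$ of probability zero. Finally, $\pi_{12}=\P(A_{12}=1\mid\GG,Y_{12})=\tau_{12}(Y_{12})$ by Bayes' rule. The same holds for every pair by symmetry.
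\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y$ and let $r$ be a power of two. For each $\xi_0$, average the function $(x,x')\mapsto f_{\theta(\xi_0,x,x')}(y)$ over the squares of a regular $r\times r$ grid. Let $G_{ij}$ be the value of this average at $(\xi_i,\xi_j)$. Then $\rank G\le r$. By martingale convergence, $\e_r=\E(f_{12}(y)-G_{12})^2\to0$ as $r\to\infty$.

Apply Lemma~\ref{lem:spectral} conditionally on $\xi$, with $d=n$ and the matrix $G/2$. The diagonal and the exceptional event contribute at most $Cn$, so
\[
\E\sum_{i<j}\big(g_{ij}(y)-f_{ij}(y)\big)^2\le C(rn+\e_rn^2).
\]
Since $r$ is arbitrary, $\E\sum_{i<j}\|g_{ij}-f_{ij}\|_1=o(n^2)$. Use \eqref{eq:integrated} for pairs with $\theta_{ij}\in\Theta_\delta$, and the trivial bound for the others. This gives
\[
U_n:=\binom n2^{-1}\E\sum_{i<j}\sum_yf_{ij}(y)|\hat\tau_{ij}(y)-\tau_{ij}(y)|\le\P(\theta_{12}\notin\Theta_\delta)+C_\delta\,o(1).
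\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $U_n\to0$ by Lemma~\ref{lem:rep}.

By the same lemma, the oracle risk given $\xi$ has expectation $\binom n2\varrho$. So \eqref{eq:basic} and \eqref{eq:plugin}, applied given $\xi$, yield $0\le\binom n2^{-1}R(\hat A)-\varrho\le4U_n$. The conditioning argument that gave \eqref{eq:basic} also bounds the average of $\E|\hat\pi_{ij}-\pi_{ij}|$ by $2U_n$.
\end{proof}

\section{The lower bound}\label{ap:lower}

We use Assouad's method. As in graphon estimation \cite{GLZ}, the factor $\log K$ arises because each node label carries that many bits. Let $k=\lfloor\log_2(2K/3)\rfloor$. For $3\le K\le n$ we have $1\le k\le n/3$, $2^k+k\le K$ and $k\ge C^{-1}\log K$.

\begin{lemma}[Reduction to two parameter values]\label{lem:assouad}
Let $\theta^+,\theta^-\in\Theta_\delta$ satisfy $h^2(f_{\theta^+},f_{\theta^-})\le k/n$. Suppose that, for some pattern $y^*$ and some $\gamma>0$,
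\[
f^1_{\theta^+}(y^*)-f^0_{\theta^+}(y^*)\ge\gamma,\qquad f^0_{\theta^-}(y^*)-f^1_{\theta^-}(y^*)\ge\gamma .
\]
Then every estimator, possibly randomized, has excess risk at least $\gamma n^2/64$ in some model in $\MM_K$ with all $\theta_{ij}\in\{\theta^+,\theta^-\}$.
\end{lemma}

\begin{proof}
Form $k$ groups of $s=\lfloor n/(2k)\rfloor\ge n/(4k)$ nodes each. Give every remaining node $i$ a label $\sigma_i\in\{+,-\}^k$. A pair joining such a node $i$ to a node in group $l$ receives the parameter $\theta^{\sigma_{il}}$. There are at least $n^2/8$ of these pairs. All other pairs receive $\theta^-$. This is a block model with at most $2^k+k$ communities.

Fix a pair $(i,j)$ with $j$ in group $l$, and two labelings that differ only in $\sigma_{il}$. Write the estimate as $\tilde A_{ij}=\phi(Y_{ij},U)$, where $U$ contains the other patterns and any randomization. Then $U$ is independent of $(A_{ij},Y_{ij})$. The two models differ on $s$ pairs, so the two distributions of $U$ satisfy $h^2\le sk/n\le1/2$. Their total variation distance is therefore at most $1/\sqrt2<3/4$. The two excess risks at this pair add up to at least
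\[
\gamma\big[\P_+(\phi(y^*,U)=0)+\P_-(\phi(y^*,U)=1)\big]\ge\gamma/4 .
\]
Averaging over all labelings gives an excess risk of at least $\gamma/8$ at each such pair. At every other pair the excess risk is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}(b)]
Take $y^*=(1,0,\dots,0)$. First let $R\ge nk$, and put
\[
w_0=\frac R{4n^2}\le\frac14,\qquad\e=\frac14\sqrt{\frac k{nw_0}}\le\frac12 .
\]
Let all realizations have $q=1/4$ and a common $p\in(0,1/4]$ that solves
\[
(1-w_0)\,p(1-p)^{N-1}=3\cdot4^{-N}w_0 .
\]
A solution exists by the intermediate value theorem. Let $\theta^\pm$ have these error probabilities and $w=w_0(1\pm\e)$. The difference $f^1_\theta(y^*)-f^0_\theta(y^*)$ is affine in $w$, vanishes at $w_0$, and has slope at least $3\cdot4^{-N}$. So we may take $\gamma=3\cdot4^{-N}\e w_0$.

By the data processing inequality, $h^2(f_{\theta^+},f_{\theta^-})$ is at most the squared Hellinger distance between the two Bernoulli distributions of the true edge. This is at most $4\e^2w_0\le k/n$. All models in Lemma~\ref{lem:assouad} are $3$-balanced and have $R^*\le\sum_{i<j}W_{ij}\le R$. The lemma gives an excess risk of at least $C^{-1}4^{-N}\sqrt{Rnk}$. Since $\sqrt{Rnk}\ge nk$, this proves the last assertion of part (b).

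For the bound with an absolute constant, set $p_m=q_m=1/2$ for $m>3$. These realizations only randomize the estimator, so we may assume $N=3$. The case $R\ge nk$ has just been treated. If $R<nk$, let $\rho=k/(2n)\le1/6$. Let $\theta^+$ have $w=\rho$ and $q_2=q_3=1/4$, let $\theta^-$ have $p_1=\rho$, and set all other coordinates of both to zero. The oracle makes no errors under either, so $R^*=0\le R$. Both give the pattern $000$ probability $1-\rho$, so $h^2(f_{\theta^+},f_{\theta^-})\le2\rho=k/n$. Lemma~\ref{lem:assouad} with $\gamma=\rho/16$ gives an excess risk of at least $nk/C$, which suffices because $\sqrt{Rnk}\le nk$.
\end{proof}

\end{document}
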